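\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title{Nonlinear Two-Time-Scale Stochastic Approximation without Monotonicity: Achieving $\Ocal(1/k)$ Global Convergence\\ to Stable Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies two-time-scale stochastic approximation for two coupled Lipschitz operators that need not be monotone or differentiable and may have many roots, some of them unstable. We assume that the mean dynamics are dissipative, admit a strict Lyapunov function, and have hyperbolic roots, in a sense that involves no derivatives. Non-isolated roots are allowed under two further conditions. The noise may be Markovian; it must have a moment of order above two and be nondegenerate near the unstable roots. Our main result is that, with step sizes of order $1/k$ and a large enough gain, the iterates converge almost surely from every initial point to a stable root, with mean-squared error $\Ocal(1/k)$. The expectation is over all runs, including those that linger near an unstable root. The result covers the classic method and Doan's operator-averaging variant. As an application, stochastic gradient descent-ascent finds a local minimax point at this rate for almost every linear perturbation of any dissipative nonconvex-strongly-concave objective with a Lipschitz gradient. We also show that the required gain cannot be read off from the stable roots. The constants depend on the instance and are not explicit.
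\end{abstract}

\section{Introduction}
Let $F$ and $G$ map $\R^{d_1}\times\R^{d_2}$ to $\R^{d_1}$ and $\R^{d_2}$, respectively. We consider the system
\begin{equation}\label{prob}
F(x,y)=0,\qquad G(x,y)=0,
\end{equation}
when the two operators can only be evaluated with noise. The standard method for this problem is two-time-scale stochastic approximation (SA) \cite{RM,Borkar},
\begin{equation}\label{alg}
\begin{aligned}
x_{k+1}&=x_k-\alpha_k\big(F(x_k,y_k)+\xi_k\big),\\
y_{k+1}&=y_k-\beta_k\big(G(x_k,y_k)+\psi_k\big),
\end{aligned}
\end{equation}
where $\xi_k,\psi_k$ are the sampling errors and $\alpha_k,\beta_k$ are the fast and slow step sizes.

Doan \cite{Doan24} showed that averaging the samples before using them in \eqref{alg} gives a mean-squared error of $\Ocal(1/k)$ for operators that are merely Lipschitz. Chandak \cite{Chandak} then obtained this rate for \eqref{alg} itself. Both results assume strong monotonicity, or contraction, on each time scale. This forces \eqref{prob} to have a single solution. The problems that motivate the method, such as actor-critic learning and nonconvex minimax optimization, typically have several stable solutions, separated by unstable ones.

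For such problems two kinds of results are available. Avoidance theorems say that SA almost surely does not converge to an unstable root. Local theorems give a rate on the event that the iterates stay near a given stable root. Together they do not give a rate for the mean-squared error. A run may remain near an unstable root for a long time and leave it late, and while it travels its error is of order one. For an $\Ocal(1/k)$ bound, the runs that are unsettled at time $k$ must have probability $\Ocal(1/k)$. Proposition \ref{prop:gain} shows that this can fail even when the local rate is $1/k$ at every stable root. We ask whether the global $\Ocal(1/k)$ rate survives the loss of monotonicity, in the nondifferentiable setting of \cite{Doan24}.

\medskip
\noindent\textbf{Main Contributions.} \textit{We prove that it does, provided that the mean dynamics are dissipative, acyclic and hyperbolic (Definition \ref{def:reg}), the noise is nondegenerate near the unstable roots and has a moment of order above two, and the step sizes are large enough multiples of $1/k$. The iterates $z_k=(x_k,y_k)$ of \eqref{alg}, and those of its averaged variant, then converge to a random stable root $z_\infty$, and $\E\|z_k-z_\infty\|^2=\Ocal(1/k)$ (Theorem \ref{thm:main}). We give conditions on the fast and slow dynamics that imply our hypotheses without monotonicity on either scale (Theorem \ref{thm:scales}). For dissipative nonconvex minimization and nonconvex-strongly-concave minimax problems with Lipschitz gradients, the hypotheses on the dynamics hold after almost every linear perturbation (Theorem \ref{thm:generic}).}

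\subsection{Prior Works}
\noindent\textbf{Two-Time-Scale Stochastic Approximation.} Under strong monotonicity, the rate $\Ocal(1/k^{2/3})$ of \cite{Doan23} was improved to $\Ocal(1/k)$ under extra smoothness in \cite{Shen,Han} and without it in \cite{Doan24,Chandak}; see also \cite{Huang}. The effect of smoothness on the rate when $\beta_k/\alpha_k\to0$ is studied in \cite{Han,Sarkar}. When the slow operator is the gradient of a nonconvex function, the bounds in \cite{Shen,Huang} are of order $1/\sqrt{k}$ for the averaged squared gradient, and they do not distinguish minima from saddle points.

\medskip
\noindent\textbf{Stochastic Approximation with Several Roots.} Convergence under a strict Lyapunov function is classical \cite{Benaim}. Avoidance of unstable roots goes back to \cite{Pemantle,BD}; see \cite{RT,Qiu} for recent versions and \cite{BHS} for nonsmooth functions with an active manifold. These statements are qualitative. Weak convergence rates, conditional on the limit, are given in \cite{Pelletier}.

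The closest rate results concern stochastic gradient descent (SGD). The work \cite{Mert} proves avoidance of strict saddles, together with a mean-squared rate that holds for a start near a minimizer and conditionally on staying there. The rates in \cite{Fehrman} are local and are made global by resampling the initial point. The work \cite{Ge} gives high-probability bounds for escaping strict saddles under a Lipschitz Hessian, with explicit polynomial constants, which we do not obtain. We are not aware of an unconditional $\Ocal(1/k)$ mean-squared bound with several stable roots, even for SGD on a general smooth Morse function.

Our proof borrows several ideas. The escape from an unstable root is split into a random push and a growth phase, as in \cite{Pemantle}. That the growth phase takes a time logarithmic in the noise level is known for diffusions \cite{Kifer}. Our local Lyapunov function adapts Lewowicz's construction for expansive maps \cite{Lewowicz}, and Lemma \ref{lem:nest} uses a composite Lyapunov function from singular perturbation theory \cite{KKO}.

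\subsection{Motivating Applications}
\subsubsection{Minimax Optimization.}
Gradient descent-ascent for $\min_y\max_x f(x,y)$ is \eqref{alg} with $F=-\nabla_xf$ and $G=\nabla_yf$. If $f$ is strongly concave in $x$, it finds an $\epsilon$-stationary point with $\Ocal(\epsilon^{-4})$ samples \cite{Lin}. Its convergence to local minimax points is studied in \cite{JNJ,Fiez} for twice differentiable $f$. The rate $\Ocal(1/k)$ is known under a two-sided Polyak--\L{}ojasiewicz condition \cite{Yang}, which makes every stationary point globally optimal.

\subsubsection{Reinforcement Learning.}
In actor-critic methods and nonlinear gradient temporal difference learning, the slow variable follows the gradient of a nonconvex objective and the samples come from a Markov chain. This motivates our noise model, although we do not verify our assumptions for a particular learning algorithm.

\section{Two-Time-Scale Stochastic Approximation with Several Roots}
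Write $z=(x,y)$, $W=(F,G)$ and $w_k=(\xi_k,\psi_k)$. Besides \eqref{alg}, we study the method of \cite{Doan24}, which maintains an average $u_k=(u_k^F,u_k^G)$ of the samples:
\begin{equation}\label{algavg}
\begin{aligned}
u_{k+1}&=(1-\lambda_k)u_k+\lambda_k\big(W(z_k)+w_k\big),\\
x_{k+1}&=x_k-\alpha_ku_k^F,\qquad y_{k+1}=y_k-\beta_ku_k^G.
\end{aligned}
\end{equation}
Initial values are arbitrary and deterministic. As in \cite{Doan24}, the step sizes have fixed ratios $\rho,K>0$:
\begin{equation}\label{steps}
\alpha_k=\rho\beta_k,\qquad \lambda_k=K\beta_k,\qquad \beta_k\downarrow0,\qquad
\frac1{\beta_{k+1}}-\frac1{\beta_k}\le\kappa\ \text{ for all large }k.
\end{equation}
The main example is $\beta_k=C_\beta/(k+h+1)$ with $h\ge0$, for which $\kappa=1/C_\beta$. We call $C_\beta$ the gain.

Let $R=\operatorname{diag}(\rho I,I)$ and $W_\rho=RW=(\rho F,G)$. Both methods have the form
\begin{equation}\label{abstract}
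\theta_{k+1}=\theta_k-\beta_k\big(\Psi(\theta_k)+Ew_k\big).
\end{equation}
For \eqref{alg}, $\theta=z$, $\Psi=W_\rho$ and $E=R$. For \eqref{algavg}, $\theta=(z,u)$, $\Psi(z,u)=(Ru,\,K(u-W(z)))$ and $Ew=(0,-Kw)$.

\subsection{Notation and Main Assumptions}
\begin{assump}\label{as:lip}
$F$ and $G$ are globally Lipschitz.
\end{assump}

For an $\ell$-Lipschitz operator $\Psi$, let $\varphi_t$, $t\in\R$, be the flow of $\dot\theta=-\Psi(\theta)$. Let $Z$ be the set of roots and $D=\dist(\cdot,Z)$. Then
\begin{equation}\label{basic}
\|\Psi\|\le\ell D,\qquad e^{-\ell|t|}D\le D\circ\varphi_t\le e^{\ell|t|}D.
\end{equation}
Let $S$ be the set of roots that are stable in the sense of Lyapunov, and $U=Z\setminus S$. For a locally Lipschitz function $V$, we write $\dot V$ for its almost everywhere derivative along orbits. The letters $c,C$ denote positive constants that may change from line to line.

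\begin{defn}\label{def:reg}
A Lipschitz operator $\Psi$ is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] \emph{Dissipativity.} For some $T,R_0>0$ we have $\|\varphi_T(\theta)\|\le\|\theta\|/2+R_0$ for all $\theta$.
\item[(R2)] \emph{No cycles.} Some continuous function $Q$ takes finitely many values on $Z$ and strictly decreases along every nonconstant orbit.
\item[(R3)] \emph{Hyperbolicity.} For some $T,r>0$ and all $\theta$ with $D(\theta)\le r$,
\[
\max\big\{D(\varphi_T(\theta)),\,D(\varphi_{-T}(\theta))\big\}\ge3D(\theta).
\]
\item[(R4)] $S$ is closed.
\end{itemize}
\end{defn}

\begin{assump}\label{as:reg}
$W_\rho$ is regular.
\end{assump}

\begin{remark}
If $Z$ is finite, (R4) and the finiteness in (R2) are automatic. Condition (R3) says that points near $Z$ move away from it either forward or backward in time. Suppose that $Z$ is finite and that $\Psi$ is differentiable at each root, with a Jacobian $A$ that has no eigenvalue on the imaginary axis. Then (R3) holds, because $\varphi_{\pm T}$ has derivative $e^{\mp TA}$ at that root. It can also hold at a kink. For example, one-point strong monotonicity gives expansion backward in time. Lemma \ref{lem:nest} and Section \ref{sec:app} verify Assumption \ref{as:reg} in several settings.
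\end{remark}

Let $(\Fcal_k)$ be a filtration such that $w_k$ is $\Fcal_{k+1}$-measurable. In the next assumption $U$ refers to $W_\rho$.

\begin{assump}\label{as:noise}
We have $w_k=m_k+r_k-r_{k+1}+b_k$, where $r_k$ is $\Fcal_k$-measurable, $m_k$ is $\Fcal_{k+1}$-measurable, and $\E[m_k\mid\Fcal_k]=0$. Moreover:
\begin{itemize}
\item[(a)] For some $p>2$ and $\Gamma>0$,
\[
\E\big[\|w_k\|^p+\|m_k\|^p\mid\Fcal_k\big]\le\Gamma(1+\|z_k\|)^p,\quad
\|r_k\|\le\Gamma(1+\|z_k\|),\quad \|b_k\|\le\Gamma\|z_{k+1}-z_k\|.
\]
\item[(b)] For some integers $q,k_*$ and some $\sigma,\epsilon_*>0$,
\[
\sum_{j=k}^{k+q-1}\E[m_jm_j^T\mid\Fcal_k]\succeq\sigma^2I
\]
whenever $k\ge k_*$, $\dist(z_k,U)\le\epsilon_*$ and, for \eqref{algavg}, $\|u_k\|\le\epsilon_*$.
\end{itemize}
If $U=\emptyset$, then (b) is void and we allow $p=2$.
\end{assump}

\begin{remark}
Martingale noise is the case $r_k=b_k=0$. The extra terms are those produced by the Poisson equation for Markov noise \cite{BMP}. For instance, let $\zeta_k$ be a finite, irreducible and aperiodic chain. Let the sample at step $k$ be $W(z_k,\zeta_{k+1})$, where $W(z,\zeta)$ is Lipschitz in $z$ and has stationary mean $W(z)$. The function
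\[
r(z,\zeta)=\sum_{j\ge1}\big(\E[W(z,\zeta_j)\mid\zeta_0=\zeta]-W(z)\big)
\]
is Lipschitz in $z$, and (a) holds with $r_k=r(z_k,\zeta_k)$ and $b_k=r(z_{k+1},\zeta_{k+1})-r(z_k,\zeta_{k+1})$. Part (b) holds if the asymptotic covariance of the samples is positive definite at each unstable root. Some excitation is necessary, since without noise an unstable root is a fixed point of the iteration.
\end{remark}

\section{Main Results}
The analysis has two parts. We first turn the qualitative conditions of Definition \ref{def:reg} into a single inequality for a Lipschitz function. This reduces \eqref{abstract} to a scalar recursion whose drift vanishes at finitely many levels. We then build a barrier function, which depends on the current noise level, to bound the probability that the recursion has not yet passed the levels of the unstable roots.

\begin{defn}
Let $Z$ be nonempty and compact. A \emph{sharp Lyapunov function} for $\Psi$ is a globally Lipschitz function $P$ that is bounded below, takes finitely many values on $Z$, and satisfies $\dot P\le-D$.
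\end{defn}

\subsection{Preliminaries}
The five lemmas below are proved in the appendix. The first three are deterministic.

\begin{lem}\label{lem:equiv}
Conditions (R1)--(R3) hold if and only if $Z$ is nonempty and compact and $\Psi$ has a sharp Lyapunov function.
\end{lem}

\begin{lem}\label{lem:struct}
Let $P$ be a sharp Lyapunov function for $\Psi$.
\begin{itemize}
\item[(a)] Every orbit converges to a root, and $D\le\ell(P-\inf P)$.
\item[(b)] There is $t_0>0$ such that, for all $\theta^\star\in U$ and $0<t\le t_0$, some $\theta'$ satisfies $\|\theta'-\theta^\star\|=t$ and $P(\theta')\le P(\theta^\star)-t/\ell$.
\item[(c)] $S$ is nonempty. It is the set of local minimizers of $P$, and also of any $Q$ as in (R2).
\item[(d)] If $S$ is closed, $P$ can be chosen so that
\begin{equation}\label{normal}
P=0\text{ on }S,\qquad \dist(\cdot,S)\le CP,\qquad P\circ\varphi_1\le P-D.
\end{equation}
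\end{itemize}
\end{lem}

\begin{lem}\label{lem:nest}
Let $F,G,H$ be Lipschitz. Suppose that $F(H(y),y)=0$ and $\langle x-H(y),F(x,y)\rangle\ge\mu\|x-H(y)\|^2$ for some $\mu>0$ and all $x,y$. If $\Phi(y)=G(H(y),y)$ is regular, then $W_\rho$ is regular for all large $\rho$. Its stable roots are the points $(H(y),y)$ with $y$ a stable root of $\Phi$.
\end{lem}

Under the assumptions of \cite{Doan24}, a multiple of $\|y-y^\star\|$ is a sharp Lyapunov function for $\Phi$. That setting is therefore a special case of ours, with $U=\emptyset$.

Lemma \ref{lem:nest} also handles the averaging step. Apply it with fast variable $u$, fast operator $u-W(z)$, slow operator $Ru$ and ratio $K$. It gives $K_0$ such that, for $K\ge K_0$, the operator $\Psi$ of \eqref{algavg} is regular. Its stable and unstable roots are those of $W_\rho$, with $u=0$ appended.

For the rest of this section $\Psi$ is the regular operator in \eqref{abstract}, and $P$ satisfies \eqref{normal} and has Lipschitz constant $\Lambda\ge1$. We assume $\kappa\le1/4$.

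We divide time into epochs. Let $k_0=0$, and let $k_{n+1}$ be the least $k$ with $\sum_{j=k_n}^{k-1}\beta_j\ge1$. It is finite by \eqref{steps}. Put
\[
\Theta_n=\theta_{k_n},\qquad P_n=P(\Theta_n),\qquad D_n=D(\Theta_n),\qquad s_n=\sqrt{\beta_{k_n}},
\]
and write $\E_n,\Prob_n$ for conditioning on $\Fcal_{k_n}$. Within epoch $n$, let $t_k=\sum_{j=k_n}^{k-1}\beta_j$, and let $\max_k$ range over $k_n\le k\le k_{n+1}$. Since $\beta_k/\beta_{k+1}\le1+\kappa\beta_k$, for large $n$ we have
\begin{equation}\label{slow}
1\le s_n/s_{n+1}\le e^{\kappa},\qquad s_n^2/2\le\beta_k\le s_n^2\ \text{ in epoch }n,\qquad k_{n+1}-k_n\le4/s_n^2.
\end{equation}
In the next two lemmas the step sizes affect how large $n$ must be, but they do not affect $C$ or $p_0$.

\begin{lem}\label{lem:epoch}
For all large $n$ the following hold.
\begin{itemize}
\item[(a)] Let $\omega(t)$ be measurable, bounded by $1$, and zero for $t>1$. Let $\theta^\omega$ solve $\dot\theta=-\Psi(\theta)-E\omega$ with $\theta^\omega(0)=\Theta_n$. Then $\|\Theta_{n+1}-\theta^\omega(1)\|$ and $\max_k\|\theta_k-\theta^\omega(t_k)\|$ are at most
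\[
C\max_k\Big\|\sum_{j=k_n}^{k-1}\beta_jw_j-\int_0^{t_k}\omega\Big\|+Cs_n^2(1+P_n).
\]
\item[(b)] There is $N_n\ge0$ with $\E_nN_n^p\le C$ such that
\begin{align}
P_{n+1}&\le P_n-D_n+s_n(1+P_n)N_n,\label{drift}\\
\max_k\|\theta_k-\Theta_n\|&\le CP_n+s_n(1+P_n)N_n.\label{osc}
\end{align}
\end{itemize}
\end{lem}

\begin{lem}\label{lem:push}
For all $M_0,M_1>0$ there is $p_0>0$ such that, for all large $n$, the following holds. If $D_n\le M_0s_n$ and a root $\theta^\star$ nearest to $\Theta_n$ is unstable, then
\[
\Prob_n\big(P_{n+1}\le P(\theta^\star)-M_1s_n\big)\ge p_0.
\]
\end{lem}

\subsection{Finite-Time Convergence Rates}
\begin{thm}\label{thm:main}
Let Assumptions \ref{as:lip}--\ref{as:noise} hold, and let $S$ be the set of stable roots of $W_\rho$. Let $z_k$ be generated by \eqref{alg}, or by \eqref{algavg} with $K\ge K_0$. There is $\kappa_0>0$, depending only on $F,G,\rho,K$ and the constants in Assumption \ref{as:noise}, such that the following hold.
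\begin{itemize}
\item[(a)] If the step sizes satisfy \eqref{steps} with $\kappa\le\kappa_0$, then $\E[\dist(z_k,S)^2]\le C\beta_k$ for all $k$.
\item[(b)] If $\beta_k=C_\beta/(k+h+1)$ with $C_\beta\ge1/\kappa_0$, then $z_k$ converges almost surely to a random point $z_\infty\in S$, and
\[
\E\|z_k-z_\infty\|^2\le\frac{C}{k+1}\qquad\text{for all }k\ge0.
\]
\end{itemize}
Here $C$ depends on the problem, the step sizes and the initial point.
\end{thm}

\begin{proof}
We work with \eqref{abstract} and take $n$ large throughout. Steps 1--4 are needed only if $U\ne\emptyset$.

\smallskip
\noindent\emph{Step 1: a scalar recursion.} Let $X=\log(1+P)$, $X_n=X(\Theta_n)$ and $a_n=\min\{D_n,1\}$. Since $P\le\Lambda D+\max_ZP$, \eqref{drift} gives a constant $c_0\in(0,1]$ with
\begin{equation}\label{X}
X_{n+1}-X_n\le\log(1-c_0a_n+s_nN_n)\le-c_0a_n+s_nN_n.
\end{equation}
The set $\Ccal=X(U)$ consists of $\nu<\infty$ positive numbers. Choose $v_0\in(0,1]$ no larger than half the distance between any two points of $\Ccal\cup\{0\}$. As $X$ is $\Lambda$-Lipschitz and $X(Z)=\Ccal\cup\{0\}$,
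\begin{equation}\label{level}
v\in\Ccal\cup\{0\}\ \text{ and }\ |X_n-v|\le v_0\quad\Longrightarrow\quad|X_n-v|\le\Lambda a_n.
\end{equation}
In Steps 2--4 we abbreviate $s=s_n$ and $N=N_n$.

\smallskip
\noindent\emph{Step 2: a logarithmic barrier.} For $\tau\in\R$ define
\[
A_s(\tau)=\tau+\sum_{v\in\Ccal}\Big[\log\frac1s+\operatorname{sgn}(\tau-v)\log\Big(1+\frac{|\tau-v|}{s}\Big)\Big],
\qquad
A_s'(\tau)=1+\sum_{v\in\Ccal}\frac1{|\tau-v|+s}.
\]
Each fraction in $A_s'$ has integral at most $2\log(1+N)$ over an interval of length $sN$. By \eqref{X}, we therefore always have
\begin{equation}\label{Aup}
A_s(X_{n+1})-A_s(X_n)\le(2\nu+1)\log(1+N).
\end{equation}

Let $M_0\ge1$, and suppose that $X_n\ge v_0$ and $a_n\ge M_0s$. If $N\le c_0M_0/2$, then $X_{n+1}\le X_n-c_0a_n/2$. We claim that $A_s$ then falls by at least $c_1=c_0v_0/(2\Lambda+4)$. If $a_n\ge v_0/\Lambda$, this follows from $A_s'\ge1$. Otherwise $a_n=D_n$ and $X_n>\Lambda D_n$, so a nearest root is unstable. Then $|X_n-v|\le\Lambda a_n$ for some $v\in\Ccal$, and $A_s'\ge1/((\Lambda+2)a_n)$ on $[X_n-c_0a_n/2,X_n]$. This proves the claim. Hence
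\begin{equation}\label{Adown}
A_s(X_{n+1})-A_s(X_n)\le-c_1+\big(c_1+(2\nu+1)\log(1+N)\big)\one\{N>c_0M_0/2\}.
\end{equation}
Using $\E_nN^p\le C$, fix $M_0$ so large that the right-hand side has conditional mean at most $-c_1/2$.

\smallskip
\noindent\emph{Step 3: a bounded barrier.} For $M\ge\Lambda M_0$ define
\[
g(d)=\frac{M}{\max\{d,M\}},\qquad B_s(\tau)=\sum_{v\in\Ccal}g\Big(\frac{v-\tau}{s}\Big).
\]
Fix $v\in\Ccal$ and put $d=(v-X_n)/s$, $d'=(v-X_{n+1})/s$ and $c_2=c_0/\Lambda$. There are three cases.
\begin{itemize}
\item If $d\le M$, then $g(d')\le1=g(d)$.
\item If $M<d\le v_0/s$, then \eqref{X} and \eqref{level} give $d'\ge(1+c_2)d-N$. Thus
\[
\E_ng(d')\le\frac{M}{(1+c_2/2)d}+\frac{2\E_nN}{c_2d}\le\frac Md=g(d),
\]
provided that $M$ is large enough. We fix such an $M$.
\item If $d>v_0/s$, then $\E_ng(d')\le2Ms/v_0+\Prob_n(sN>v_0/2)\le Cs$.
\end{itemize}
Consequently, we always have
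\begin{equation}\label{B1}
\E_nB_s(X_{n+1})-B_s(X_n)\le Cs.
\end{equation}

Now suppose that $X_n\ge v_0$ and $a_n<M_0s$. For large $n$, a nearest root $\theta^\star$ is unstable. For $v=X(\theta^\star)$ we have $|d|\le\Lambda M_0\le M$, so $g(d)=1$. Apply Lemma \ref{lem:push} with $M_1=2M(1+\max_ZP)$. With conditional probability at least $p_0$ we get $d'\ge2M$, and so $g(d')\le1/2$. In this case \eqref{B1} improves to
\begin{equation}\label{B2}
\E_nB_s(X_{n+1})-B_s(X_n)\le-p_0/2+Cs.
\end{equation}

\smallskip
\noindent\emph{Step 4: the probability of being unsettled.} Choose a constant $\Omega$ such that $\Omega p_0/2\ge c_1/2+(2\nu+1)\E_n\log(1+N)$ for all large $n$. Set
\[
\Xi_n=A_{s_n}(X_n)+\Omega B_{s_n}(X_n).
\]
The bracket in the definition of $A_s$ equals $-\log(s+v-\tau)$ for $\tau\le v$, and it is nonnegative for $\tau\ge v$. Hence $\Xi_n\ge-C$ always, and $\Xi_n\le C$ if $X_n<v_0$. Replacing $s_n$ by $s_{n+1}$ does not increase $B$. By \eqref{slow}, it increases $A$ by at most $2\nu\kappa$.

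Take $\kappa_0\le c_1/(16\nu)$, and suppose first that $X_n\ge v_0$. Use \eqref{Adown} and \eqref{B1} if $a_n\ge M_0s$, and \eqref{Aup} and \eqref{B2} otherwise. In both cases $\Xi_{n+1}-\Xi_n\le Y_n$ for a random variable $Y_n$ with
\[
\E_nY_n\le-c_1/2+Cs+2\nu\kappa\le-c_1/4,\qquad |Y_n|\le C+(2\nu+1)\log(1+N).
\]
Since $e^t\le1+t+t^2e^{|t|}$, we can fix $\eta>0$ with $(2\nu+1)\eta\le\min\{1,p-2\}$ so small that
\[
\E_ne^{\eta Y_n}\le1-\eta c_1/4+C\eta^2\le\vartheta:=1-\eta c_1/8.
\]
None of $M_0,M,p_0,\Omega,\eta,\vartheta$ depends on the step sizes.

Suppose next that $X_n<v_0$. By \eqref{X} and \eqref{level}, $X_{n+1}\le(1-c_2)v_0+sN$. So $X_{n+1}\ge v_0$ forces $sN\ge c_2v_0$. With \eqref{Aup} this gives
\[
\E_n\big[e^{\eta\Xi_{n+1}}\one\{X_{n+1}\ge v_0\}\big]\le C\,\E_n\big[(1+N)^{p-2}(sN)^2\big]\le Cs^2.
\]
The finite numbers $I_n=\E[e^{\eta\Xi_n}\one\{X_n\ge v_0\}]$ therefore satisfy $I_{n+1}\le\vartheta I_n+Cs_n^2$. Take $\kappa_0$ so small that $\vartheta e^{2\kappa_0}<1$. By \eqref{slow}, $I_n/s_n^2$ is then bounded. Since $\Xi_n\ge-C$,
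\begin{equation}\label{unsettled}
\Prob(X_n\ge v_0)\le Cs_n^2.
\end{equation}

\smallskip
\noindent\emph{Step 5: the mean-squared error.} If $X_n<v_0\le1$, then $P_n\le2X_n\le2\Lambda D_n$ by \eqref{level}. Hence we always have $P_n\le2\Lambda D_n+C\one\{X_n\ge v_0\}$. If $U=\emptyset$, this holds without the indicator. Substituting into \eqref{drift} and using \eqref{unsettled},
\[
\|P_{n+1}\|_{L^2}\le\Big(1-\frac1{2\Lambda}+Cs_n\Big)\|P_n\|_{L^2}+Cs_n.
\]
Take $\kappa_0$ so small that also $(1-\frac1{4\Lambda})e^{\kappa_0}<1$. Then $\|P_n\|_{L^2}\le Cs_n$, and \eqref{osc} gives
\begin{equation}\label{osc2}
\big\|\max_k\|\theta_k-\Theta_n\|\big\|_{L^2}\le Cs_n.
\end{equation}
Together with \eqref{normal} and \eqref{slow}, this proves (a) for large $k$. The finitely many earlier iterates have finite second moments and only affect $C$.

In case (b), the definition of the epochs gives $k_{n+1}+h+1\ge(1+1/C_\beta)(k_n+h+1)$. Thus $\sum_{j\ge n}s_j\le Cs_n$. Summing \eqref{osc2} over the epochs shows that $\theta_k$ converges almost surely and in $L^2$, with error at most $Cs_n$ in $L^2$ during epoch $n$. By (a), the limit belongs to the closed set of stable roots.
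\end{proof}

\begin{remark}
The sequence $\beta_k=\log(k+3)/(k+3)$ satisfies \eqref{steps} for every $\kappa>0$. By part (a), it gives the rate $\Ocal(\log k/k)$ with no knowledge of $\kappa_0$.
\end{remark}

Near a stable root with monotonicity constant $\mu$, the classical condition for the rate $1/k$ is $C_\beta>1/(2\mu)$ \cite{Chung}. The next result shows that the global rate needs a condition of a different kind.

\begin{prop}\label{prop:gain}
Let $W_\rho$ be regular with $2\le|S|<\infty$, and suppose that $\langle W_\rho(z)-W_\rho(z'),z-z'\rangle\ge-\gamma\|z-z'\|^2$ for all $z,z'$. Run \eqref{alg} with i.i.d.\ standard Gaussian $w_k$, $\alpha_k=\rho\beta_k$ and $\beta_k=C_\beta/(k+h+1)$, where $C_\beta\ge4$. Then, for all large $k$,
\[
\E[\dist(z_k,S)^2]\ge c\,k^{-\gamma C_\beta}.
\]
\end{prop}

The rate $\Ocal(1/k)$ thus fails if $4\le C_\beta<1/\gamma$. For example, let $\rho=1$, $F=x$ and $G=J'(y)$, where $J$ is a double well with $J''=1$ at its two minima and $J''\ge-\gamma$ everywhere. The local condition is $C_\beta>1/2$, while $1/\gamma$ can be arbitrarily large. The proof is in the appendix.

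\section{Applications}\label{sec:app}
Lemma \ref{lem:nest} removes monotonicity from the slow operator. We now remove it from the fast operator, and then turn to optimization problems.

\subsection{Nonmonotone Operators on Both Time Scales}
In the next theorem the equation $F(x,y)=0$ may have several solutions $x$, and their number may vary with $y$.

\begin{thm}\label{thm:scales}
Let Assumption \ref{as:lip} and the following conditions hold.
\begin{itemize}
\item[(i)] There are a Lipschitz map $H$ and constants $\mu,b>0$ such that, for all $x,y$,
\[
\langle x-H(y),F(x,y)\rangle\ge\mu\|x-H(y)\|^2-b,\qquad \langle y,G(H(y),y)\rangle\ge\mu\|y\|^2-b.
\]
\item[(ii)] Some $C^1$ function $Q$ satisfies $\langle\nabla_xQ,F\rangle>0$ where $F\ne0$, and $\langle\nabla_yQ,G\rangle>0$ where $F=0$ and $G\ne0$.
\item[(iii)] At each root, $W$ is differentiable, with Jacobian blocks $A_{ij}$, and neither $A_{11}$ nor $\Delta=A_{22}-A_{21}A_{11}^{-1}A_{12}$ has an eigenvalue on the imaginary axis.
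\end{itemize}
Then $W_\rho$ is regular for all large $\rho$. Its stable roots are those at which all eigenvalues of $A_{11}$ and $\Delta$ have positive real parts.
\end{thm}

The proof is in the appendix. Because of the constant $b$, condition (i) restricts the operators only at large distances. For gradient descent-ascent, the stable roots in the theorem are the strict local minimax points of \cite{JNJ}. A nonconvex-nonconcave example is $f(x,y)=J_1(y)-J_2(x-By)$, where $B$ is any matrix and $J_1,J_2$ are Morse functions with Lipschitz gradients that satisfy \eqref{diss} below. Here one takes $H(y)=By$ and $Q=J_1(y)+J_2(x-By)$.

\subsection{Generic Minimization and Minimax Problems}
Let $f(x,y)$ have an $L$-Lipschitz gradient. We consider two settings, each with a vector parameter $v$.
\begin{itemize}
\item \emph{Minimization:} $J=f$, $W=\nabla f-v$, and $\rho>0$ is arbitrary. For $\rho=1$, \eqref{alg} is SGD.
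\item \emph{Minimax:} $f$ is $\mu$-strongly concave in $x$, with maximizer $H(y)$. Here $J(y)=f(H(y),y)$, $F=-\nabla_xf$, $G=\nabla_yf-v$, and $\rho>(L/\mu)^2$.
\end{itemize}
In both settings put $J_v=J-\langle v,\cdot\rangle$, and assume that for some $c,C>0$ and all $a$,
\begin{equation}\label{diss}
\langle a,\nabla J(a)\rangle\ge c\|a\|^2-C.
\end{equation}

\begin{thm}\label{thm:generic}
In either setting, for Lebesgue almost every $v$, the operator $W_\rho$ is regular and its stable roots are the local minimizers of $J_v$ (paired with $x=H(y)$ in the minimax setting). Under Assumption \ref{as:noise}, Theorem \ref{thm:main} therefore gives convergence to such a point at the rate $\Ocal(1/k)$, with $K_0$, $\kappa_0$ and $C$ depending on $v$.

More precisely, this holds for every $v$ such that $J_v$ has finitely many critical values, has a closed set of local minimizers, and satisfies $\|\nabla J_v\|\ge c\,\dist(\cdot,\{\nabla J_v=0\})$ near its critical set.
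\end{thm}

\begin{proof}
In the minimax setting, $H$ is $(L/\mu)$-Lipschitz and $\nabla J(y)=\nabla_yf(H(y),y)$ \cite{Lin}. So $\nabla J$ is Lipschitz in both settings.

The points where $\nabla J$ is not differentiable form a null set by Rademacher's theorem, and the image of this set under $\nabla J$ is null. The points where its derivative is singular also have a null image, by the area formula \cite{EG}. For $v$ outside these two images, $\nabla J_v$ has an invertible derivative at each of its zeros. These zeros are isolated, and they are bounded by \eqref{diss}, so there are finitely many. All three conditions of the last statement follow. It remains to prove that statement.

Absorb $v$ into $f$. By \eqref{diss} and compactness, the lower bound on $\|\nabla J\|$ holds globally, and $J$ grows quadratically. In the minimization setting let $V=f$. In the minimax setting let $V=2J-f$, a potential of the type used in \cite{Yang}. In the latter case $\|x-H(y)\|\le\|F\|/\mu$ and $\|\nabla J-G\|\le(L/\mu)\|F\|$, so
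\[
\dot V=-\rho\|F\|^2-\|G\|^2-2\langle\nabla J-G,G\rangle
\le-\rho\|F\|^2-\|G\|^2+\frac{2L}{\mu}\|F\|\|G\|\le-c\|W\|^2.
\]
The same two bounds give $D\le C(\|x-H(y)\|+\|\nabla J(y)\|)\le C\|W\|$. Moreover, $V\ge J(y)+\frac\mu2\|x-H(y)\|^2$, with equality when $x=H(y)$. Hence the local minimizers of $V$ correspond to those of $J$.

In both settings we now have $\dot V\le-cD^2$ and $c\|z\|^2-C\le V\le C(1+\|z\|^2)$. Thus $\dot V\le-cV+C$, which gives (R1). Condition (R2) holds with $Q=V$. Since $\nabla V$ is Lipschitz and vanishes on $Z$, Lemma \ref{lem:hyp} in the appendix gives (R3). Lemmas \ref{lem:equiv} and \ref{lem:struct}(c) identify $S$, and (R4) follows.
\end{proof}

\begin{remark}
The last statement of the theorem covers $C^2$ Morse--Bott functions, so manifolds of minima and of saddles are allowed. The theorem is consistent with the worst-case lower bound $\Omega(\epsilon^{-4})$ for stationary points \cite{Arjevani}, where the hard instance changes with $\epsilon$. Here the instance is fixed.
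\end{remark}

\section{Concluding Remarks}
We have shown that the $\Ocal(1/k)$ mean-squared rate of two-time-scale SA extends from strongly monotone problems to regular ones, provided that the gain is large and the noise excites the unstable roots. Our constants come from compactness arguments and from a small escape probability, and we do not claim that they are polynomial in the dimension. Two questions remain open: the exact threshold on the gain, for which Proposition \ref{prop:gain} gives only a lower bound, and the rate when the mean dynamics have unstable cycles.

\section{Appendix}
In this appendix $\Lambda$ is a Lipschitz constant of the sharp Lyapunov function under discussion.

\subsection{Two Auxiliary Lemmas}
If $V$ is Lipschitz, then $\int_0^TV\circ\varphi_t\,dt$ is Lipschitz, and its derivative along orbits is $V\circ\varphi_T-V$. We call it the \emph{$T$-integral} of $V$.

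\begin{lem}\label{lem:glue}
Let $Z\ne\emptyset$, let $\Kcal$ be compact, and let $c>0$. Let $V_0,V_1,V_2$ be Lipschitz functions that take finitely many values on $Z$, with $V_0,V_1$ bounded and $V_2\ge0$. Write $\delta V=V-V\circ\varphi_1$. Suppose that
\begin{itemize}
\item[(a)] $\delta V_2\ge0$ everywhere, and $\delta V_2(\theta)\ge c(1+\|\theta\|)$ outside $\Kcal$;
\item[(b)] on $\Kcal$ we have $\delta V_1\ge0$, and at each point either $\delta V_1\ge c$ or $\delta V_0\ge cD$.
\end{itemize}
Then $Z$ is compact and $\Psi$ has a sharp Lyapunov function.
\end{lem}

\begin{proof}
By (a), $Z\subset\Kcal$. Since $V_0$ is bounded, $\delta(V_0+C_1V_1)\ge cD$ on $\Kcal$ for large $C_1$. Since $V_1$ is bounded too, $V=V_0+C_1V_1+C_2V_2$ satisfies $\delta V\ge cD$ everywhere for large $C_2$. The $1$-integral of $V/c$ is a sharp Lyapunov function.
\end{proof}

\begin{lem}\label{lem:hyp}
Let $Z$ be nonempty and compact, and let $a\in\{1,2\}$. Let $V$ be locally Lipschitz and take finitely many values on $Z$. Suppose that $\dot V\le-cD^a$, and that $|V(\theta)-V(\theta^\star)|\le C\|\theta-\theta^\star\|^a$ for all $\theta$ and all roots $\theta^\star$. Then (R3) holds.
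\end{lem}

\begin{proof}
Fix $T\ge1$. If $D(\theta)$ is small enough, all roots nearest to the points $\varphi_t(\theta)$, $|t|\le T$, have the same value of $V$. For $0\le t\le T$, the function $I(t)=\int_{-t}^tD(\varphi_\tau(\theta))^a\,d\tau$ then satisfies
\[
cI(t)\le V(\varphi_{-t}(\theta))-V(\varphi_t(\theta))\le CI'(t).
\]
By \eqref{basic}, $I(1)\ge2e^{-a\ell}D(\theta)^a$. Hence
\[
D(\varphi_T(\theta))^a+D(\varphi_{-T}(\theta))^a=I'(T)\ge\frac{2c}{C}\,e^{c(T-1)/C-a\ell}D(\theta)^a.
\]
It suffices to choose $T$ so that the coefficient on the right is at least $2\cdot3^a$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:equiv}}
Assume (R1)--(R3). Forward orbits are bounded by (R1), and their limit points are roots by (R2). So $Z\ne\emptyset$. We construct the three functions of Lemma \ref{lem:glue}.

\emph{At infinity.} With $T$ from (R1), the function $V=(\|\theta\|-2R_0)_+$ satisfies $V\circ\varphi_T\le V/2$. Its $T$-integral $V_2$ vanishes on $Z$ and has $\dot V_2\le-V/2$. Since $\|\varphi_t(\theta)\|\ge c\|\theta\|-C$ for $0\le t\le1$, condition (a) holds when $\Kcal$ is a large ball.

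\emph{Near the roots.} With $T$ from (R3), let $V=D\circ\varphi_{-T}-D$. Near $Z$,
\[
V\circ\varphi_T-V=2D-D\circ\varphi_T-D\circ\varphi_{-T}\le-D.
\]
Let $V_0$ be the $T$-integral of $V$, truncated to $[-1,1]$. It vanishes on $Z$, and $\dot V_0\le-D$ near $Z$. By \eqref{basic}, there is $r>0$ such that $\delta V_0\ge e^{-\ell}D$ where $D\le r$.

\emph{In between.} For $t>0$, let $c(t)>0$ be the minimum of $\delta Q$ on $\Kcal\cap\{D\ge t\}$. Let $\chi$ be continuous, with slope $0$ on the intervals $[v-2\epsilon,v+2\epsilon]$, $v\in Q(Z)$, and slope $1$ elsewhere. Choose $\epsilon$ so that these intervals have total length at most $c(r)/2$. Choose $r'\le r$ such that, when $D(\theta)\le r'$, both $Q(\theta)$ and $Q(\varphi_1(\theta))$ are within $\epsilon$ of the same $v\in Q(Z)$.

Let $\tilde Q$ be bounded and Lipschitz, with $|\tilde Q-Q|\le\min\{\epsilon,c(r')/8\}$ on $\Kcal\cup\varphi_1(\Kcal)$. Put $V_1=\chi\circ\tilde Q$, which takes finitely many values on $Z$. On $\Kcal$ we have $\delta V_1=0$ where $D\le r'$, $\delta V_1\ge0$ where $D\ge r'$, and $\delta V_1\ge c(r)/4$ where $D\ge r$. Thus (b) holds, and Lemma \ref{lem:glue} applies.

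Conversely, let $P$ be a sharp Lyapunov function. Then (R2) holds with $Q=P$, and Lemma \ref{lem:hyp} gives (R3). Also $\dot P\le-D\le-(P-\max_ZP)/\Lambda$. By Lemma \ref{lem:struct}(a), whose proof does not use the present lemma, $\|\varphi_t(\theta)\|\le C(1+e^{-t/\Lambda}\|\theta\|)$ for $t\ge0$. This gives (R1).

\subsection{Proof of Lemma \ref{lem:struct}}
By \eqref{basic}, $\|\dot\theta\|\le\ell D\le-\ell\dot P$. Therefore
\begin{equation}\label{length}
\text{the length of an orbit segment is at most $\ell$ times the decrease of $P$ along it.}
\end{equation}
Every forward orbit thus has finite length and converges, necessarily to a root. This proves (a).

Suppose that $\theta^\star$ minimizes $P$ on a ball around it. It is a root, since $P$ strictly decreases along nonconstant orbits. By \eqref{length}, an orbit from $\theta$ travels at most $\ell\Lambda\|\theta-\theta^\star\|$ while it is in the ball. So $\theta^\star$ is stable. By (a), a root with the least value of $P$ is a global minimizer, and hence $S\ne\emptyset$.

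Suppose instead that a root $\theta^\star$ is not a local minimizer. Take $\theta_j\to\theta^\star$ with $P(\theta_j)<P(\theta^\star)$. The orbit of $\theta_j$ converges to a root where $P\le P(\theta^\star)-\delta_0$, where $\delta_0$ is the smallest gap in $P(Z)$. That root is at distance at least $\delta_0/\Lambda$ from $\theta^\star$, so $\theta^\star$ is unstable. Let $t\le t_0=\delta_0/(2\Lambda)$. For large $j$, the orbit meets the sphere of radius $t$ around $\theta^\star$. By \eqref{length}, it does so at a point where $P\le P(\theta^\star)-(t-\|\theta_j-\theta^\star\|)/\ell$. A limit point $\theta'$ of these points proves (b). We have also proved (c) for $P$.

Let $Q$ be as in (R2). Its local minimizers are roots. If $\theta^\star$ is unstable, the point $\theta'$ just constructed has $Q(\theta')\le Q(\theta^\star)$. It is not a root, because $P(\theta^\star)-\delta_0<P(\theta')<P(\theta^\star)$. So $Q<Q(\theta^\star)$ on its forward orbit. As $t$ is arbitrarily small, $\theta^\star$ is not a local minimizer of $Q$. Conversely, if a root is not a local minimizer of $Q$, then orbits starting arbitrarily near it converge to roots with a smaller value of $Q$. These roots lie at a fixed positive distance, so the root is unstable. This completes (c).

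For (d), add a constant so that $P\ge1$. Let $O_r=\{\dist(\cdot,S)<r\}$. The set $S$ is compact and consists of local minimizers, and nearby roots have equal values of $P$. Hence, for small $r$, all roots in $O_{2r}$ are stable, and $D=\dist(\cdot,S)$ on $O_r$. Moreover, on $O_r$ the function
\[
V(\theta)=P(\theta)-P(\text{a root nearest to }\theta)
\]
is nonnegative and differs from $P$ by a locally constant function.

Let $r'=r/(1+\ell\Lambda)$. By \eqref{length}, orbits from $O_{r'}$ stay in $O_r$, and $D\le\ell V$ on $O_{r'}$. Choose $C_1\ge1$ with $C_1V>P$ on $O_{r'}\setminus O_{r'/2}$, and replace $P$ by $\min\{P,C_1V\}$ on $O_{r'}$. The new function is a nonnegative sharp Lyapunov function. It vanishes on $S$ and is at least $1$ outside $O_{r'}$. Part (a) now gives $\dist(\cdot,S)\le(\ell+\operatorname{diam}Z)P$. Finally, multiply $P$ by $e^\ell$ and use \eqref{basic} to obtain $P\circ\varphi_1\le P-D$.

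\subsection{Proof of Lemma \ref{lem:nest}}
The roots of $W_\rho$ are the points $(H(y),y)$ with $\Phi(y)=0$. Let $P_\Phi$ be a sharp Lyapunov function for $\Phi$, and let $D_\Phi$ be the distance to its roots. Put $e=\|x-H(y)\|$. Then $\|G-\Phi\|\le Ce$ and $\|G\|\le C(e+D_\Phi)$. Along the flow of $W_\rho$ we therefore have
\[
\dot P_\Phi\le-D_\Phi+C_1e,\qquad \dot e\le-\rho\mu e+C_1(e+D_\Phi),
\]
with $C_1$ independent of $\rho$. For large $\rho$, the function $P=P_\Phi+e/(2C_1)$ satisfies $\dot P\le-(D_\Phi+e)/2\le-cD$. So a multiple of $P$ is a sharp Lyapunov function. A root $(H(y),y)$ is a local minimizer of $P$ exactly when $y$ is a local minimizer of $P_\Phi$. Lemmas \ref{lem:equiv} and \ref{lem:struct}(c) complete the proof.

\subsection{Proof of Lemma \ref{lem:epoch}}
Write $s=s_n$, and note that $1+\|\Theta_n\|\le C(1+P_n)$. On $[0,2]$, the speed of $\theta^\omega$ is at most $C(1+P_n)$. Subtracting its integral equation from \eqref{abstract} gives
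\[
\|\theta_k-\theta^\omega(t_k)\|\le\ell\sum_{j=k_n}^{k-1}\beta_j\|\theta_j-\theta^\omega(t_j)\|
+\|E\|\Big\|\sum_{j=k_n}^{k-1}\beta_jw_j-\int_0^{t_k}\omega\Big\|+Cs^2(1+P_n).
\]
The discrete Gronwall inequality and $|t_{k_{n+1}}-1|\le s^2$ prove (a).

For (b), let $|\cdot|_p$ denote the conditional $L^p$ norm given $\Fcal_{k_n}$. Assumption \ref{as:noise}(a) gives $|\theta_{j+1}-\theta_j|_p\le C\beta_j(1+|\theta_j|_p)$. Hence $|\theta_j|_p\le C(1+P_n)$ in the epoch, and the path length $\mathcal L=\sum_j\|\theta_{j+1}-\theta_j\|$ of the epoch satisfies $|\mathcal L|_p\le C(1+P_n)$. Summation by parts bounds $\|\sum_{j=k_n}^{k-1}\beta_j(r_j-r_{j+1}+b_j)\|$ by $Cs^2(1+\|\Theta_n\|+\mathcal L)$. Thus
\begin{equation}\label{rem}
\Big|\max_k\Big\|\sum_{j=k_n}^{k-1}\beta_j(w_j-m_j)\Big\|\Big|_p\le Cs^2(1+P_n).
\end{equation}
The Burkholder and Minkowski inequalities give
\[
\Big|\max_k\Big\|\sum_{j=k_n}^{k-1}\beta_jm_j\Big\|\Big|_p\le C\Big(\sum_j\beta_j^2|m_j|_p^2\Big)^{1/2}\le Cs(1+P_n).
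\]
Let $N_n$ be the bound in (a) for $\omega=0$, multiplied by $\Lambda/(s(1+P_n))$. Then $\E_nN_n^p\le C$. Inequality \eqref{drift} follows from \eqref{normal}. Inequality \eqref{osc} follows because $\|\varphi_t(\Theta_n)-\Theta_n\|\le\ell P_n$ by \eqref{length}.

\subsection{Proof of Lemma \ref{lem:push}}
We condition on $\Fcal_{k_n}$ and write $s=s_n$. Let $M_2\ge M_0$ be a constant to be chosen. By Lemma \ref{lem:struct}(b), for large $n$ there is $\theta'$ with
\[
\|\theta'-\theta^\star\|=M_2s,\qquad P(\theta')\le P(\theta^\star)-M_2s/\ell.
\]
We select $\theta^\star$ and $\theta'$ measurably.

\emph{A control that reaches $\theta'$.} For \eqref{alg}, let $z(t)$, $0\le t\le1$, be the affine path from $\Theta_n$ to $\theta'$, and set $\omega=-R^{-1}\dot z-W(z)$. For \eqref{algavg}, let $z(t)$ be the cubic polynomial for which $(z,u)$, with $u=-R^{-1}\dot z$, equals $\Theta_n$ at $t=0$ and $\theta'$ at $t=1$. Set $\omega=u-W(z)+\dot u/K$. In both cases $\theta^\omega(1)=\theta'$ and $\|\omega\|_\infty\le CM_2s$.

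We claim that there are $C_3$, independent of $M_2$, and $p_0=p_0(M_2)>0$ such that, for large $n$,
\begin{equation}\label{tube}
\Prob_n\Big(\max_k\Big\|\sum_{j=k_n}^{k-1}\beta_jw_j-\int_0^{t_k}\omega\Big\|\le C_3s\Big)\ge p_0.
\end{equation}
On this event, Lemma \ref{lem:epoch}(a) gives $P_{n+1}\le P(\theta^\star)-M_2s/\ell+C(C_3+1)s$. The lemma then follows by taking $M_2$ large.

\emph{Proof of \eqref{tube}.} Split the epoch into blocks of $q$ steps, ignoring a final incomplete block. For block $i$, let $\E^i$ denote expectation conditional on the past at its start. Let $\iota_i$ be the indicator that $\theta$ is within $\epsilon_*$ of $U$ at that time. Define
\[
Y_i=\frac{\iota_i}{s^2}\sum_{j\in\text{block }i}\beta_jm_j,\qquad
v_i=\frac{\iota_i}{s^2}\sum_{j\in\text{block }i}\int_{t_j}^{t_{j+1}}\omega.
\]
Then $\E^iY_i=0$, $\E^i\|Y_i\|^p\le C$ and $\|v_i\|\le CM_2s$. If $\iota_i=1$, Assumption \ref{as:noise}(b) and \eqref{slow} give $\E^i[Y_iY_i^T]\succeq\sigma^2I/4$. Since $p>2$, there is a constant $R_1$ such that $\bar Y_i=Y_i\one\{\|Y_i\|\le R_1\}$ then satisfies $\Sigma_i:=\E^i[Y_i\bar Y_i^T]\succeq\sigma^2I/8$. Put
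\[
\pi_i=1+\big\langle\Sigma_i^{-1}v_i,\ \bar Y_i-\E^i\bar Y_i\big\rangle
\]
if $\iota_i=1$, and $\pi_i=1$ otherwise. For large $n$,
\[
\tfrac12\le\pi_i\le\tfrac32,\qquad \E^i\pi_i=1,\qquad \E^i[\pi_iY_i]=v_i,\qquad \E^i\pi_i^2\le1+CM_2^2s^2.
\]

Let $\mathbb Q$ have density $\prod_i\pi_i$ with respect to $\Prob_n$. Under $\mathbb Q$, the variables $Y_i-v_i$ are martingale differences. Their second moments are bounded independently of $M_2$, and there are at most $4/s^2$ of them. By Doob's inequality, there is $C_4$, independent of $M_2$, such that the event
\[
\mathcal A=\Big\{\max_l\ s^2\Big\|\sum_{i\le l}(Y_i-v_i)\Big\|\le C_4s\Big\}
\]
has $\mathbb Q(\mathcal A)\ge1/2$. Also $\E_n\prod_i\pi_i^2\le e^{CM_2^2}$. The Cauchy--Schwarz inequality gives $\Prob_n(\mathcal A)\ge\frac14e^{-CM_2^2}=:2p_0$.

It remains to compare $\mathcal A$ with the event in \eqref{tube}, which we do under $\Prob_n$. We have $\|\varphi_t(\Theta_n)-\theta^\star\|\le CM_0s$ for $0\le t\le2$. So by Lemma \ref{lem:epoch}(a) with $\omega=0$ and the moment bounds in its proof, all $\iota_i$ equal $1$ with probability $1-o(1)$. The difference between $w_j$ and $m_j$ contributes $\Ocal(s^2)$ in $L^p$, by \eqref{rem}. An incomplete block contributes at most $qs^2(\max_j\|m_j\|+\|\omega\|_\infty)$. Its $L^p$ norm is $\Ocal(s^{2-2/p})=o(s)$, because $p>2$. These estimates are uniform over the conditioning. Hence \eqref{tube} holds for large $n$ with $C_3=C_4+1$.

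\subsection{Proof of Proposition \ref{prop:gain}}
Take distinct $z^a,z^b\in S$, and let $4\delta$ be smaller than the distance between any two stable roots. For $\epsilon>0$, let $\bar k$ be the start of an epoch, so late that $\beta_{\bar k}\le\epsilon$ and that the event
\[
\mathcal E=\Big\{\sup_{k\ge\bar k}\Big\|\sum_{j=\bar k}^k\beta_jw_j\Big\|\le\epsilon\Big\}
\]
has probability at least $1/2$. This is possible by Kolmogorov's inequality.

Fix a noise sequence in $\mathcal E$, and regard $z_k$ as a function of $z_{\bar k}$. Near $S$ we have $P\le\Lambda D$. There, Lemma \ref{lem:epoch}(a) gives $P_{n+1}\le(1-1/\Lambda)P_n+C\epsilon$, and it shows that the iterates move at most $C(P_n+\epsilon)$ during an epoch. Fix $\epsilon$ small. By induction, every trajectory that starts within $\epsilon$ of $z^a$ stays within $\delta$ of $z^a$, and likewise for $z^b$.

The map $z_{\bar k}\mapsto z_k$ is Lipschitz with constant
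\[
\prod_{j=\bar k}^{k-1}\big(1+2\gamma\beta_j+\ell^2\beta_j^2\big)^{1/2}\le Ck^{\gamma C_\beta}.
\]
For $\|u\|\le\epsilon$, it sends the segment from $z^a+u$ to $z^b+u$ to a curve that crosses the shell $\{\delta\le\|z-z^a\|\le2\delta\}$. The part of the segment sent into the shell has length at least $ck^{-\gamma C_\beta}$. By Fubini's theorem, the points of a fixed compact set that are sent into the shell have volume at least $ck^{-\gamma C_\beta}$.

The variable $z_{\bar k}$ is independent of the later noise. It is a Gaussian mixture, so its density is bounded below on compact sets. Thus $z_k$ lies in the shell with probability at least $ck^{-\gamma C_\beta}$. On the shell, $\dist(\cdot,S)\ge\delta$, which proves the claim.

\subsection{Proof of Theorem \ref{thm:scales}}
We apply Lemma \ref{lem:glue}. Until the last paragraph, all constants are independent of $\rho$, which is taken large.

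\emph{At infinity.} Let $R_1^2=2b/\mu$, $e_1=(\|x-H(y)\|-R_1)_+$ and $e_2=(\|y\|-R_1)_+$. By (i) and Lipschitz continuity,
\[
\dot e_1\le-\tfrac{\rho\mu}2e_1+C_1(1+e_1+e_2),\qquad \dot e_2\le-\tfrac\mu2e_2+C_1(1+e_1).
\]
For large $\rho$, the function $V=e_2+\mu e_1/(4C_1)$ satisfies $\dot V\le-\frac\mu4(V-C_2)$. Hence $V_2=(V-C_2)_+$ decays exponentially along orbits. The set $\Kcal=\{V_2\le1\}$ is compact and forward invariant, and condition (a) of Lemma \ref{lem:glue} holds. The roots lie in $\Kcal$ and are isolated by (iii), so there are finitely many.

\emph{Away from the roots.} Let $Q_F=\langle\nabla_xQ,F\rangle\ge0$ and $Q_G=\langle\nabla_yQ,G\rangle$. Fix $t>0$. On the compact set $\Kcal\cap\{D\ge t\}$, we have $Q_G>0$ wherever $Q_F=0$. So there is $c(t)>0$ such that, for all large $\rho$,
\begin{equation}\label{Qdot}
-\dot Q=\rho Q_F+Q_G\ge c(t)+\rho Q_F/2\qquad\text{on }\Kcal\cap\{D\ge t\}.
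\end{equation}
In particular $Z\ne\emptyset$, since otherwise $Q$ would decrease without bound in $\Kcal$.

\emph{Near a root.} Let $A$ be a matrix with no eigenvalue on the imaginary axis, and let $\Pi_+,\Pi_-$ be its spectral projections for the right and left half-planes. The function
\[
V_A(u)=\int_0^\infty\big(\|e^{-tA}\Pi_+u\|-\|e^{tA}\Pi_-u\|\big)\,dt
\]
is Lipschitz, and $\dot V_A\le-\|u\|$ along $\dot u=-Au$. At a root $z^\star$, put $\hat y=y-y^\star$, $\hat x=x-x^\star+A_{11}^{-1}A_{12}\hat y$ and $\varrho=\|\hat x\|+\|\hat y\|$. Then $F=A_{11}\hat x+o(\varrho)$ and $G=A_{21}\hat x+\Delta\hat y+o(\varrho)$. Consequently,
\[
\frac{d}{dt}V_\Delta(\hat y)\le-\|\hat y\|+C_3\|\hat x\|+o(\varrho),\qquad
\frac1\rho\frac{d}{dt}V_{A_{11}}(\hat x)\le-\|\hat x\|+o(\varrho)+\frac{C\varrho}{\rho}.
\]
So $V_0=V_\Delta(\hat y)+(C_3+1)V_{A_{11}}(\hat x)/\rho$ satisfies $\dot V_0\le-\varrho/2$ on a closed ball $B(z^\star,r)$, with $r$ independent of $\rho$. Shrink $r$ so that these balls are disjoint and $F\ne0$ at their points with $\|\hat x\|\ge r/20$. Extend the local functions to one bounded Lipschitz function $V_0$.

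If all eigenvalues of $A_{11}$ and $\Delta$ have positive real parts, then $V_0$ has a strict local minimum at $z^\star$, and the root is stable. Otherwise $V_0<0$ at points arbitrarily near $z^\star$. An orbit from such a point keeps a positive distance from $z^\star$ while it is in the ball. Then $V_0$ decreases at a fixed rate, so the orbit leaves the ball, and the root is unstable.

\emph{Crossing a shell.} Consider an orbit segment in $\Kcal$ that lies in the shell $\{r/2\le\|z-z^\star\|\le r\}$ and joins its two boundary spheres. Let $\tilde x$ be $\hat x$ minus its projection onto the ball of radius $r/20$ around the origin. Where $\|\hat x\|\ge r/20$, we have $Q_F\ge c$ and $\|d\hat x/dt\|\le C\rho$. Elsewhere $\tilde x=0$. By \eqref{Qdot},
\[
\|d\tilde x/dt\|+\|\dot y\|\le-C\dot Q.
\]
The endpoints of the segment are at least $r/2$ apart, so $r/2\le r/10+C\cdot(\text{decrease of }Q)$. Hence there is $c_3>0$ such that $Q$ decreases by at least $c_3$ along every such segment. We take $c_3\le c(r/2)$.

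\emph{Gluing.} Let $\chi$ be continuous, with slope $0$ on intervals centered at the values $Q(Z)$, of total length at most $c_3/2$, and slope $1$ elsewhere. Then $\chi\circ Q$ is locally constant on $\{D<2r'\}$ for some $r'>0$. Fix $\rho$ so large that the preceding estimates hold and \eqref{Qdot} also holds for $t=r'$. Let $V_1$ be a bounded Lipschitz extension of $\chi\circ Q$ from $\Kcal$. It is nonincreasing along orbits in $\Kcal$.

During the time interval $[0,1]$, an orbit from $z\in\Kcal$ either stays in $\{D\ge r/2\}$, or crosses a shell, or stays in one ball $B(z^\star,r)$. In the first two cases $\delta V_1(z)\ge c_3/2$. In the third case $\delta V_0(z)\ge cD(z)$ by \eqref{basic}, where $c$ may now depend on $\rho$. Lemmas \ref{lem:glue} and \ref{lem:equiv} give (R1)--(R3), and (R4) holds because $Z$ is finite.

\end{document}
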